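# A short proof of quasiconjugate duality for $R$-evenly quasiconvex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quasiconjugates without extra parameters lead to dual problems whose only variable is a vector. Suzuki proved that the $R$-quasiconjugate dual problem has no duality gap when a continuous $R$-evenly quasiconvex function is minimized over a nonempty compact convex set, provided that the optimal value lies strictly between the infimum and the supremum of the function.

We give a shorter proof. We join the feasible set to the origin and apply the separation theorem once. The case distinction and the perturbation in the original proof disappear. The argument needs only lower semicontinuity and no condition on the optimal value. A supplement covers upper semicontinuous objectives, again on compact convex sets. We also derive Suzuki's three optimality conditions and three characterizations of the solution set, under his hypotheses, from one argument.

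**Keywords:** quasiconvex optimization, $R$-quasiconjugate, strong duality, separation theorem, optimality condition

## 1 Introduction

Duality in quasiconvex optimization comes from separating the feasible set from a level set of the objective. A separating hyperplane $\langle v,x\rangle=t$ is described by a vector and a scalar, and general quasiconjugates keep both as variables. After rescaling, only the sign of $t$ matters. The choices $t=1,0,-1$ give the $H$-quasiconjugate [7], the $O$-quasiconjugate [2] and the $R$-quasiconjugate [8]. To prove duality with just one of these, one has to control the sign of $t$.

For upper semicontinuous $R$-evenly quasiconvex objectives, Yasunaka and Suzuki [9] obtained strong duality by using the two dual problems with $t=0$ and $t=-1$ together. Suzuki [6, Theorem 10] showed that $t=-1$ is enough if the objective is continuous, the feasible set is compact and convex, and the optimal value is neither the infimum nor the supremum of the objective. This is the main duality theorem of [6], and we know of no other published proof. That proof separates first and then corrects the hyperplane if $t$ has the wrong sign.

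In this paper, we fix the sign before separating. We replace the feasible set $A$ by the convex hull of $A$ and the origin. This larger set still misses every level set below the optimal value. Since it contains the origin, strict separation can only produce $t<0$.

The geometric ingredients are known. A set and its convex hull with the origin have the same polar [4, Section 14]. For sets stable under dilation and the associated dualities, see Thach [8], Zaffaroni [10] and Penot [3]. Our enlarged set is called the radial hull by García-Castaño and Melguizo-Padial, who record that a closed dilation-stable set misses the segment from the origin to any point outside it [1, Definition 2.1 and (2.1)]. Suzuki notes that the dual problem with $t=-1$ suffices when $0$ is an interior point of $A$ [6, Section 4.3]. Our contribution is the use of the radial hull to reduce his theorem to a single separation.

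Section 2 contains the definitions and the statement of Suzuki's theorem. The new proof is in Section 3.1, and it uses no result of [6] or [9]. Sections 3.2 and 3.3 treat upper semicontinuous objectives and the remaining new theorems of [6]. Section 4 shows by examples what the duality theorem does not give.

## 2 Preliminaries

Let $f:\mathbb{R}^n\to\overline{\mathbb{R}}=[-\infty,\infty]$. We write $\inf f$ and $\sup f$ for its bounds on $\mathbb{R}^n$, and
$$\operatorname{lev}(f,\le,\alpha)=\{x: f(x)\le\alpha\},\qquad \operatorname{lev}(f,<,\alpha)=\{x: f(x)<\alpha\}.$$
The function is lower semicontinuous (lsc) if all sets of the first kind are closed. It is upper semicontinuous (usc) if all sets of the second kind are open.

A set is *$R$-evenly convex* if it is an intersection of sets of the form
$$\{x:\langle w,x\rangle<-1\},\qquad w\in\mathbb{R}^n.$$
The empty family gives $\mathbb{R}^n$, and $w=0$ gives $\emptyset$. Replacing $-1$ by $1$ or by $0$ defines *$H$-evenly* and *$O$-evenly convex* sets, with $\emptyset$ and $\mathbb{R}^n$ always included. We call $f$ *$R$-evenly quasiconvex* if $\operatorname{lev}(f,\le,\alpha)$ is $R$-evenly convex for every $\alpha\in\mathbb{R}$, and similarly for $H$ and $O$.

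For a nonempty convex set $A\subset\mathbb{R}^n$, the primal problem is
$$(P)\quad\begin{cases}\text{minimize } f(x),\\ \text{subject to } x\in A.\end{cases}$$
With the $R$-quasiconjugate $f^R(v)=-\inf\{f(x):\langle v,x\rangle\ge-1\}$, the dual problem is
$$(D)_{-1}\quad\begin{cases}\text{minimize } f^R(v),\\ \text{subject to } \langle v,y\rangle\ge-1\ \text{ for all } y\in A.\end{cases}$$
In [6], the objective is written $f^Q(v,-1)$ and the constraint is written $(v,-1)\in-\operatorname{epi}\delta_A^*$. The latter means $\sup_{y\in A}\langle -v,y\rangle\le1$, so the problem is the same. We denote optimal values by $\operatorname{val}$. As in [6], strong duality refers to the equality in the following theorem.

**Theorem 1** ([6, Theorem 10]). *Suppose that $f$ is continuous and $R$-evenly quasiconvex, that $A$ is nonempty, compact and convex, and that $\inf f<\operatorname{val}(P)<\sup f$. Then $\operatorname{val}(P)=-\operatorname{val}(D)_{-1}$.*

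Our only tools are two standard forms of the separation theorem [4, Corollary 11.4.2 and Theorem 11.3].

**(S1)** If $L$ is closed and convex, $K$ is nonempty, compact and convex, and $L\cap K=\emptyset$, then there are $v\in\mathbb{R}^n$ and $t\in\mathbb{R}$ with
$$\langle v,z\rangle<t<\langle v,x\rangle\qquad(z\in L,\ x\in K).$$
For $L=\emptyset$, take $(v,t)=(0,-1)$.

**(S2)** If $U$ and $K$ are disjoint nonempty convex sets and $U$ is open, then there are $v\in\mathbb{R}^n$ and $t\in\mathbb{R}$ with
$$\langle v,z\rangle<t\le\langle v,x\rangle\qquad(z\in U,\ x\in K).$$

## 3 Strong duality and optimality conditions

### 3.1 For lsc $R$-evenly quasiconvex objective functions

The following theorem contains Theorem 1.

**Theorem 2.** *Suppose that $f:\mathbb{R}^n\to\overline{\mathbb{R}}$ is lsc and $R$-evenly quasiconvex, and that $A$ is nonempty, compact and convex. Then*
$$\operatorname{val}(P)=-\operatorname{val}(D)_{-1}.$$

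*Proof.* If $v$ is dual feasible, then $A\subset\{x:\langle v,x\rangle\ge-1\}$, so $-f^R(v)\le\operatorname{val}(P)$. It remains to find, for each real $\alpha<\operatorname{val}(P)$, a feasible $v$ with $-f^R(v)\ge\alpha$. Put
$$L=\operatorname{lev}(f,\le,\alpha),\qquad K=\operatorname{conv}(A\cup\{0\})=\{\lambda y:0\le\lambda\le1,\ y\in A\}.$$
The set $L$ is closed and convex, and $K$ is compact and convex.

These sets are disjoint. Indeed, each $y\in A$ lies outside $L$, so one of the inequalities $\langle w,\cdot\rangle<-1$ defining $L$ fails at $y$. It also fails at $\lambda y$ for $0\le\lambda\le1$, because $\langle w,\lambda y\rangle\ge-\lambda\ge-1$.

By (S1), there are $v$ and $t$ such that
$$\langle v,z\rangle<t<\langle v,x\rangle\qquad(z\in L,\ x\in K).$$
Taking $x=0$ gives $t<0$, so we may rescale to $t=-1$. The right inequality shows that $v$ is feasible. The left one shows that $f>\alpha$ on $\{x:\langle v,x\rangle\ge-1\}$. Hence $-f^R(v)\ge\alpha$. $\square$

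**Remark 1.** The proof in [6] applies the same separation theorem to $L$ and $A$, and must then distinguish two cases according to the sign of the separating level. In the negative case, it rescales and uses continuity to obtain a strict inequality. In the nonnegative case, it takes four further steps:

1. It shows by a ray argument that $\langle v,\cdot\rangle\le0$ on $L$.
2. It chooses a second functional $w$ with $\langle w,\cdot\rangle<-1$ on $L$.
3. It uses compactness again to bound $w$ from below on $A$.
4. It replaces $v$ by $(v+kw)/k$ for a sufficiently small $k>0$.

Above, the case distinction and these steps are replaced by the inequality $\langle w,\lambda y\rangle\ge-1$ and the substitution $x=0$.

### 3.2 For usc $R$-evenly quasiconvex objective functions

The rest of the paper is not needed for Theorem 1. We shall use the following fact:
$$C \text{ is } R\text{-evenly convex and } x\in\operatorname{cl}C\quad\Longrightarrow\quad 2x\in C. \tag{1}$$
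It holds because $\langle w,x\rangle\le-1$ implies $\langle w,2x\rangle<-1$. Suzuki uses this doubling to exclude the case $t=0$ in the proof of [6, Theorem 11]. Here it excludes all $t\ge0$ at once.

The next result shows that, for compact $A$, the dual problem with $t=0$ can also be dropped in the usc setting of [9].

**Theorem 3.** *Suppose that $f:\mathbb{R}^n\to\overline{\mathbb{R}}$ is usc and $R$-evenly quasiconvex, and that $A$ is nonempty, compact and convex. Then $\operatorname{val}(P)=-\operatorname{val}(D)_{-1}$.*

*Proof.* Take $\alpha$, $L$ and $K$ as in the proof of Theorem 2. As there, it suffices to find $v$ and $t<0$ with $\langle v,\cdot\rangle<t$ on $L$ and $\langle v,\cdot\rangle\ge t$ on $K$. If $\operatorname{cl}L\cap K=\emptyset$, apply (S1) to $\operatorname{cl}L$ and $K$ and use $0\in K$.

Otherwise, pick $x\in\operatorname{cl}L\cap K$ and a real $\beta$ with $\alpha<\beta<\operatorname{val}(P)$. The set $U=\operatorname{lev}(f,<,\beta)$ is open and convex and contains $L$. It misses $K$, because the disjointness argument above applies to $\operatorname{lev}(f,\le,\beta)$ and uses no semicontinuity. Let $(v,t)$ be given by (S2). By (1), $2x\in L\subset U$. Hence $2t\le\langle v,2x\rangle<t$, and so $t<0$. $\square$

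### 3.3 For essentially $H$-, $O$- and $R$-evenly quasiconvex objective functions

In this subsection, $A$ need not be compact. Let $S$ be the solution set of $(P)$. For $x\in A$, let $N_A(x)=\{u:\langle u,y-x\rangle\le0 \text{ for all } y\in A\}$. For $\tau\in\{1,0,-1\}$, put
$$\partial_\tau f(x)=\{v:\ \langle v,x\rangle=\tau,\ \text{ and } f(z)\ge f(x)\text{ whenever }\langle v,z\rangle\ge\tau\}.$$
These are the quasi-subdifferentials $\partial^Hf(x)$, $\partial^Of(x)$ and $\partial^Rf(x)$ of [6], respectively.

We consider the three sets of hypotheses in [6], with the notions of essential quasiconvexity written out. Local and global minimizers of $f$ are taken in $\mathbb{R}^n$.

- **(H)** $\tau=1$, $f$ is $H$-evenly quasiconvex, every local minimizer is global, and $\inf f<\operatorname{val}(P)$.
- **(O)** $\tau=0$, $f$ is $O$-evenly quasiconvex, every local minimizer with value below $\sup f$ is global, and $\operatorname{val}(P)<\sup f$.
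- **(R)** $\tau=-1$, $\operatorname{lev}(f,<,\alpha)$ is $R$-evenly convex for all $\alpha\in\mathbb{R}$, every local minimizer with value below $\sup f$ is global, and $\inf f<\operatorname{val}(P)<\sup f$.

In each case, one vector certifies all solutions.

**Theorem 4.** *Suppose that $f$ is usc, $A$ is convex, $S\neq\emptyset$, and one of* (H), (O), (R) *holds. Then there is a vector $v$ such that*
$$v\in\partial_\tau f(x)\quad\text{and}\quad -v\in N_A(x)\qquad\text{for all } x\in S.$$

*Proof.* Let $m=\operatorname{val}(P)$. If $m=\inf f$, we are in case (O), and $v=0$ works. Otherwise $U=\operatorname{lev}(f,<,m)$ is nonempty, open, convex and disjoint from $A$. By (S2), there are $v$ and $t$ with
$$\langle v,z\rangle<t\le\langle v,y\rangle\qquad(z\in U,\ y\in A). \tag{2}$$
By hypothesis, no $x\in S$ is a local minimizer of $f$. Thus $S\subset A\cap\operatorname{cl}U$, and (2) gives $\langle v,x\rangle=t$ for all $x\in S$.

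Fix $x\in S$, and note that $U$ is the union of the sets $\operatorname{lev}(f,\le,\alpha)$ over real $\alpha<m$.

- Under (H), every nonempty level set contains $0$. Hence $0\in U$ and $t>0$.
- Under (O), every level set is stable under multiplication by $\lambda>0$. Hence $\lambda x\in\operatorname{cl}U$ and $\lambda t\le t$ for all $\lambda>0$, so $t=0$.
- Under (R), (1) gives $2x\in U$. Hence $2t<t$, so $t<0$.

We may therefore rescale to $t=\tau$. For every $x\in S$, the left inequality in (2) then gives $v\in\partial_\tau f(x)$, and the right one gives $-v\in N_A(x)$. $\square$

Part (i) of the next corollary is [6, Theorems 4, 7 and 11], and part (ii) is [6, Theorems 5, 8 and 12]. Characterizations of this form go back to [5] for the Greenberg–Pierskalla subdifferential. The elementary converse implications are proved as in [6].

**Corollary 1.** *Suppose that $f$ is usc, $A$ is convex, and one of* (H), (O), (R) *holds.*

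(i) *A point $x_0\in A$ belongs to $S$ if and only if $0\in\partial_\tau f(x_0)+N_A(x_0)$.*

(ii) *If $\bar x\in S$, then $S=S_1=S_2=S_3$, where*
$$\begin{aligned}
S_1&=\{x\in A:\partial_\tau f(\bar x)\cap\partial_\tau f(x)\ne\emptyset\},\\
S_2&=\{x\in A:\langle v,x-\bar x\rangle=0\text{ for some }v\in\partial_\tau f(x)\},\\
S_3&=\{x\in A:\langle v,x-\bar x\rangle\le0\text{ for some }v\in\partial_\tau f(x)\}.
\end{aligned}$$

*Proof.* (i) Necessity follows from Theorem 4. Conversely, let $v\in\partial_\tau f(x_0)$ and $-v\in N_A(x_0)$. Each $y\in A$ satisfies $\langle v,y\rangle\ge\langle v,x_0\rangle=\tau$, so $f(y)\ge f(x_0)$.

(ii) Theorem 4 gives $S\subset S_1$. A vector in $\partial_\tau f(\bar x)\cap\partial_\tau f(x)$ takes the value $\tau$ at both points, so $S_1\subset S_2\subset S_3$. Finally, let $x\in S_3$, with corresponding vector $v$. Then $\langle v,\bar x\rangle\ge\langle v,x\rangle=\tau$, so $f(\bar x)\ge f(x)$ and $x\in S$. $\square$

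## 4 Limitations of strong duality

The first example shows that the dual value need not be attained, and that compactness cannot simply be omitted.

**Example 1.** Write $s_+=\max\{s,0\}$, and define a continuous function on $\mathbb{R}^2$ by
$$f(x_1,x_2)=\min\{1,(1-x_2)_+\}-(x_1)_+(x_2-1)_+ .$$
Then $\inf f=-\infty$, $\sup f=1$, and
$$\operatorname{lev}(f,\le,\alpha)=\begin{cases}\mathbb{R}^2,&\alpha\ge1,\\ \{x:x_2\ge1-\alpha\},&0\le\alpha<1,\\ \{x:x_1>0,\ x_1(x_2-1)\ge-\alpha\},&\alpha<0.\end{cases}$$
For $\alpha<1$, this set $L$ is closed and convex, omits $0$, and is stable under multiplication by $\lambda\ge1$. So for each $y\notin L$, the segment $[0,y]$ misses $L$. By (S1) and rescaling, there is $w$ with $\langle w,z\rangle<-1<\langle w,y\rangle$ for all $z\in L$. Thus $f$ is $R$-evenly quasiconvex.

(a) Let $A=\{(0,2)\}$. All hypotheses of Theorem 1 hold, and $\operatorname{val}(P)=0$. A dual solution $v$ would satisfy $2v_2\ge-1$. It would also satisfy $\langle v,x\rangle<-1$ wherever $f(x)<0$, that is, for $x_1>0$ and $x_2>1$. Letting $x\to(0,1)$ gives $v_2\le-1$, a contradiction. Hence $(D)_{-1}$ has no solution.

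(b) Let $A=\{0\}\times\mathbb{R}$. Again $\operatorname{val}(P)=0$. Every feasible $v$ has $v_2=0$, so $\{x:\langle v,x\rangle\ge-1\}$ contains a vertical line with $x_1>0$. Since $f$ is unbounded below on that line, $-\operatorname{val}(D)_{-1}=-\infty$.

Section 4.3 of the accepted version of [6] states that the hypotheses of Theorem 1 yield a vector $v$ with $\langle v,x\rangle<-1\le\langle v,y\rangle$ for all $x\in\operatorname{lev}(f,<,\operatorname{val}(P))$ and $y\in A$. Part (a) shows that this statement needs an additional assumption. Theorem 1 itself is unaffected.

The second example shows that semicontinuity cannot be omitted from Theorems 2 and 3.

**Example 2.** The set
$$L=[1,\infty)^2\setminus\{(1,1)\}=\{x:x_1+x_2>2\}\cap\bigcap_{0<c<1}\{x:x_1>c,\ x_2>c\}$$
is $R$-evenly convex. Let $f=0$ on $L$ and $f=1$ elsewhere, so that $f$ is $R$-evenly quasiconvex. Let $A$ be the closed unit disc centered at $(1,0)$. Then $\operatorname{val}(P)=1$.

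Suppose that a feasible $v$ has $-f^R(v)>0$. Then the line $\langle v,x\rangle=-1$ misses $L$ and supports $A$ at the point $(1,1)\in A\cap\operatorname{cl}L$. The only supporting line there is $x_2=1$, which meets $L$. Hence no such $v$ exists, and $-\operatorname{val}(D)_{-1}=0$.

## 5 Conclusion

Suzuki's duality theorem follows from one strict separation once the feasible set is joined to the origin. On nonempty compact convex sets, the equality $\operatorname{val}(P)=-\operatorname{val}(D)_{-1}$ holds for every lsc or usc $R$-evenly quasiconvex objective, although the dual value need not be attained. Under the hypotheses of [6], the three optimality conditions and the three characterizations of the solution set come from a single separating vector common to all solutions.
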